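# Arbitrary-Order Partial Derivatives of Rigid-Body Dynamics: Polynomial Time at Bounded Treewidth, #P-Hardness in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of one order-$k$ partial derivative of rigid-body dynamics is studied, with $k$ as part of the input. General-purpose methods take time exponential in $k$ when the $k$ variables are distinct. For a mechanism with $N$ bodies, independent constraints and a connectivity graph of treewidth $w$, every such derivative of the forward dynamics, the constraint forces or the plastic impact map is shown to be computable with $N(k+1)^{O(w)}$ arithmetic operations. This is polynomial in the order for every kinematic tree with independent ground contacts. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(w)$. With no bound on $w$, the problem is #P-hard even for planar revolute linkages. Differentiation along $k$ arbitrary directions is #P-hard even for the inverse dynamics of a serial arm. The upper bound follows from a general theorem on implicit functions.

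## I. Notations, Symbols and Acronyms

Spatial vectors follow Ref. [3] and are expressed in the ground frame unless stated otherwise. The identity matrix is $\mathbf 1$. For a multi-index $n$, $[z^n]f$ is the coefficient of $z^n$ in $f$. All constants in $O(\cdot)$ bounds on cost are absolute.

Acronyms:

1. ID, FD: inverse dynamics, forward dynamics
2. KKT: Karush–Kuhn–Tucker
3. DoF: degree of freedom
4. ETH: Exponential Time Hypothesis

Singh, Russell and Wensing [1], [2] derive the partial derivatives of ID, FD, KKT dynamics and impact dynamics up to second order. Their relation between the derivatives of ID and FD can be differentiated repeatedly. However, a derivative in $k$ distinct variables then calls for one lower-order derivative per subset of those variables. This paper determines when that exponential growth can be avoided.

Section II gives the model, the results and the earlier work. Section III lists and derives three identities (T1–T3) for nonlinear equations arranged on a tree. Section IV applies them to KKT and impact dynamics, and Section V gives an explicit size bound for open trees. Section VI proves the lower bounds for closed loops, and Section VII treats directional derivatives.

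## II. Rigid-Body Model and Main Results

### A. Kinematics

A mechanism has $N$ moving bodies and a spanning tree of joints rooted at the ground. Joint $i$ connects body $i$ to its parent $\pi(i)$. As in [2], its configurations form a subgroup of $SE(3)$, so floating bases are included. Its coordinates $q_i$ are exponential coordinates centered at the nominal configuration, and $\dot q_i$ is its joint velocity. Body $i$ has pose $T_i$, velocity $v_i$, acceleration $a_i$, inertia $I_i$ and joint motion subspace $S_i$.

Each additional constraint $\ell$ involves two bodies, or one body and the ground. It contributes at most six rows to the constraint Jacobian $J$:

$$J_\ell\,\dot q=\sum_{i\in\ell}C_{\ell i}^\top v_i. \tag{1}$$

The entries of $C_{\ell i}$ are polynomials of bounded degree in the poses of the bodies involved. Point contacts and pinned loop closures have this form.

The *connectivity graph* has the moving bodies as vertices. Two bodies are adjacent if a joint or a constraint connects them. The ground is not a vertex, so ground contacts add no edges.

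A *tree decomposition* assigns a bag of vertices to each node of a tree. Every edge must lie in some bag, and the bags containing any one vertex must form a nonempty connected subtree. Its width is the largest bag size minus one, and the *treewidth* is the least possible width. A decomposition with $O(N)$ nodes and width at most $w$, where $w\ge1$, is taken as given. For a kinematic tree with ground contacts, $w=1$.

### B. Dynamics

With mass matrix $M$ and bias force $b$, the KKT dynamics and the plastic impact dynamics are [1]:

$$K\begin{bmatrix}\ddot q\\-\lambda\end{bmatrix}=\begin{bmatrix}\tau-b\\-\dot J\dot q\end{bmatrix},\qquad K=\begin{bmatrix}M&J^\top\\J&0\end{bmatrix}, \tag{2}$$

$$K\begin{bmatrix}\dot q_+\\-\hat\lambda\end{bmatrix}=\begin{bmatrix}M\dot q_-\\0\end{bmatrix}. \tag{3}$$

Throughout, $M$ is positive definite and $J$ has full row rank at the nominal configuration, so $K$ is nonsingular. Without constraints, Eq. (2) is FD.

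### C. Main Results

A derivative is specified by one output component and a list of $k\ge1$ input components, with repetitions allowed. Operation counts refer to exact arithmetic with zero tests, and the nominal joint transforms are part of the data. When the data are rational, $L$ is the bit length of the instance. In particular, $k\le L$.

**Theorem 1.** *Under the assumptions above, any order-$k$ partial derivative of a component of $(\ddot q,\lambda)$ with respect to $(q,\dot q,\tau)$ can be computed with*

$$N(k+1)^{O(w)}$$

*arithmetic operations. The same holds for $(\dot q_+,\hat\lambda)$ with respect to $(q,\dot q_-)$. For rational data, $L^{O(1)}(k+1)^{O(w)}$ bit operations suffice.*

**Theorem 2.** *Consider the exact computation of partial derivatives of $\ddot q$ for planar revolute linkages with rational data.*

1. *The problem is #P-hard under polynomial-time Turing reductions, even if the connectivity graph is planar.*
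2. *Under ETH, it has no algorithm with running time $2^{o(k)}L^{O(1)}$.*
3. *Under ETH, it has no algorithm with running time $f(w)L^{o(w)}$ for any computable function $f$.*

Part 3 shows that, under ETH, the exponent in Theorem 1 has the right order in $w$.

**Corollary 1.** *Restrict the connectivity graph to a fixed minor-closed class. If the class has bounded treewidth, partial derivatives of $\ddot q$ of arbitrary order are computable in polynomial time. Otherwise, computing them is #P-hard.*

**Theorem 3.** *For spatial serial revolute arms without constraints, computing the directional derivative $D_q^k\,\mathrm{ID}[d_1,\dots,d_k]$ is #P-hard, even if the directions have entries in $\{0,\pm1\}$.*

Thus Theorem 1 depends on differentiating along joint coordinates. A method that treats all directions alike cannot achieve it unless every #P problem is solvable in polynomial time.

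### D. Earlier Work

Analytical second-order derivatives are available as full tensors [1], [2] and in contracted form [4], [5]. Ref. [6] adapts dynamics derivatives to closed chains. Arbitrary orders have been treated for time derivatives [7], [8], which involve a single variable, and for explicit quantities such as linkage momenta [9]. Taylor interpolation [10] and multicomplex arithmetic [11] apply to mixed derivatives of FD, at a cost exponential in the number of distinct variables.

Ref. [12] uses treewidth to compute a Newton step. The closest results at unbounded order come from counting. Barvinok [13] sums over Hamiltonian cycles in polynomial time when the weight matrix has fixed rank. Chebolu, Cryan and Martin [14] count Euler tours in polynomial time at bounded treewidth. Both sums can be read as mixed derivatives of special linear systems, whereas Theorem 4 below covers nonlinear systems.

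Expressing an implicit function by Lagrange inversion is classical [15]–[17]. Anticommuting variables are a standard way to write determinants, and determinants are used in dynamic programming on tree decompositions in [18]. The additions here are a reformulation that preserves the tree structure (T1) and a truncation bound independent of $N$ (T2).

### E. Properties Used from the Literature

**P1** (Good [15]; see also [16]). Let $g_1,\dots,g_E$ and $\phi$ be polynomials in $z=(z_1,\dots,z_E)$ over a commutative ring. Let $\zeta(\rho)$ be the formal power series solving $\zeta_e=\rho_e\,g_e(\zeta)$. Then

$$\frac{\phi(\zeta)}{\det\big(\mathbf 1-\operatorname{diag}(\rho)\,\partial_zg(\zeta)\big)}=\sum_{n\in\mathbb N^E}\rho^n\,[z^n]\Big(\phi\prod_e g_e^{n_e}\Big). \tag{4}$$

**P2** [19]. Counting the Euler tours of a planar 4-regular graph is #P-hard.

**P3** [20, Ch. 14]. Under ETH, directed Hamiltonian path on $\nu$ vertices has no $2^{o(\nu)}$-time algorithm. Deciding whether a $\nu$-vertex graph has a $\kappa$-clique has no $f(\kappa)\nu^{o(\kappa)}$-time algorithm for any computable $f$.

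**P4** [21], [20, Ch. 7]. A minor-closed class of unbounded treewidth contains all planar graphs. At bounded treewidth, a decomposition of bounded width can be found in polynomial time.

**P5** [22]. Computing the permanent of a 0–1 matrix is #P-hard.

## III. Identities for Equations on a Tree

A *tree system of width $W$* is a rooted tree, with at most two children per node, carrying the following data at each node $t$:

1. A bag $x_t$ of at most $W$ scalar unknowns. The bags containing any one unknown form a connected subtree.
2. A vector $u_t$ of at most $W$ inputs, which are used at no other node.
3. Analytic equations $F_t(x_t,u_t)=0$, with $F_t(0,0)=0$.

The full system is square, and $A=\partial_xF(0,0)$ is nonsingular. It therefore defines an analytic function $x(u)$ near the origin. Fix one unknown $x_*$, and let $x_*^{(j)}$ be the homogeneous part of degree $j$ of its Taylor series.

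For each node, let $\mathcal L_t$ be a linear functional on polynomials in $u_t$. These define a product functional on monomials:

$$\mathcal L\Big(\prod_tu_t^{\alpha_t}\Big)=\prod_t\mathcal L_t(u_t^{\alpha_t}).$$

Taking $\mathcal L_t=\partial^{\alpha_t}|_{0}$ gives the partial derivative $\partial^\alpha$ at the origin.

**Theorem 4.** *Consider a tree system of width $W$ with $N$ nodes. Suppose the Taylor coefficients of each $F_t$, and the values of each $\mathcal L_t$ on monomials, are given up to degree $k\ge1$. Then $\mathcal L(x_*^{(1)}),\dots,\mathcal L(x_*^{(k)})$ can be computed with $N(k+1)^{O(W)}$ arithmetic operations. For rational data of length $L$, $L^{O(1)}(k+1)^{O(W)}$ bit operations suffice.*

Terms of $F$ of degree above $k$ do not affect $x(u)$ through order $k$. Each $F_t$ is therefore replaced by its Taylor polynomial. The proof uses the following identities.

**T1.** The solution $x(u)$ is part of the solution of a polynomial fixed-point system $z=g(z,u)$ with $g(0,0)=0$. The components of $z$, called *signals*, form one block $z_t$ of size at most $2W$ per node. The equations for $z_t$ involve only $u_t$ and the blocks of $t$ and its neighbors. The signals can be ordered so that

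$$\frac{\partial g_e}{\partial z_{e'}}(0,0)=0\quad\text{unless } e'<e. \tag{5}$$

**T2.** For every signal $z_*$ of this system,

$$z_*(u)=\sum_{0\le n_e\le2k}[z^n]\Big(z_*\det(\mathbf 1-\partial_zg)\prod_eg_e^{n_e}\Big)+O(|u|^{k+1}). \tag{6}$$

**T3.** There are arrays $H_t(u_t)$, each with $(k+1)^{O(W)}$ polynomial entries, and a multilinear function $\Phi$ such that

$$x_*(u)=\Phi\big(H_1(u_1),\dots,H_N(u_N)\big)+O(|u|^{k+1}). \tag{7}$$

Constructing the arrays takes $N(k+1)^{O(W)}$ operations, and so does one evaluation of $\Phi$.

The derivations follow in the same order.

### A. Derivation of T1

Write

$$F_t=A_tx_t-\beta_t(x_t,u_t),\qquad A_t=\partial_{x_t}F_t(0,0).$$

Both $\beta_t$ and $\partial_{x_t}\beta_t$ vanish at the origin. First treat the $\beta_t$ as given vectors, and solve the linear equations $A_tx_t=\beta_t$ by elimination from the leaves to the root.

Split $x_t$ into the unknowns $s_t$ shared with the parent bag and the private unknowns $p_t$. Every unknown is private at exactly one node. Node $t$ stacks its own rows with the rows passed up by its children, and uses row operations to obtain

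$$p_t+D_ts_t=d_t,\qquad E_ts_t=r_t. \tag{8}$$

It retains the first group of rows and passes the second to its parent. The vectors $d_t$ and $r_t$ are linear in $\beta_t$ and in the children's vectors $r_c$.

To justify this step, observe by induction that the rows not yet retained form a nonsingular square system in the unknowns not yet eliminated. By connectedness of the bags, $p_t$ occurs in this system only in the rows stacked at $t$. Its columns are independent, so the required pivots exist. Removing the pivot rows and columns leaves a nonsingular system. In particular, the rows of $E_t$ are independent, so $r_t$ has at most $W$ entries.

A pass from the root to the leaves completes the solution. Node $t$ copies $s_t$ from its parent's bag and computes $p_t=d_t-D_ts_t$.

Now set $z_t=(r_t,x_t)$, with a separate copy of the bag at each node. Substituting $\beta_t=\beta_t(x_t,u_t)$ in the formulas of the two passes defines $g$. The true solution supplies a fixed point.

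Order the $r_t$ from the leaves to the root, followed by the $x_t$ from the root to the leaves. Since $\partial_{x_t}\beta_t(0,0)=0$, Eq. (5) holds. Hence $\mathbf 1-\partial_zg(0,0)$ is invertible, and the fixed point near the origin is unique. ∎

### B. Derivation of T2

Apply P1 over $\mathbb R[u]$ with $\phi=z_*\det(\mathbf 1-\operatorname{diag}(\rho)\,\partial_zg)$. The polynomial dependence of $\phi$ on $\rho$ is allowed because Eq. (4) is linear in $\phi$. The determinants on the left cancel:

$$\zeta_*(\rho,u)=\sum_n\rho^n\,[z^n]\Big(z_*\det\big(\mathbf 1-\operatorname{diag}(\rho)\,\partial_zg\big)\prod_eg_e^{n_e}\Big). \tag{9}$$

The main step is to show that a term of degree at most $k$ in $u$ has $n_e\le2k$ for every $e$.

Expand $\prod_eg_e^{n_e}$ by choosing one monomial from each of its $|n|$ factors. For the choice to contribute, the product of these monomials must have degree at most $k$ in $u$, and its $z$-part must divide $z^n$. Call a factor *plain* if its monomial is a constant times a single signal.

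At most $k$ chosen monomials contain an input. These include all the monomials of $z$-degree zero, because $g(0,0)=0$. The total $z$-degree is at most $|n|$, so monomials of $z$-degree two or more are no more numerous than those of $z$-degree zero. Therefore at most $2k$ factors are not plain.

A signal $z_{e'}$ is chosen by at most $n_{e'}$ plain factors. Assign to each of these factors a different copy of $g_{e'}$. This gives an injective map from the plain factors to the set of all factors. By Eq. (5), the map strictly lowers the index.

The factors consequently split into disjoint chains, each ending at a factor that is not plain. There are at most $2k$ chains, and each contains at most one copy of any $g_e$. Thus $n_e\le2k$.

This argument applies to every signal and every order. The coefficient of each monomial $u^\alpha$ in $\zeta$ is therefore a polynomial in $\rho$, and $\zeta(\rho,0)=0$. It is then valid to set all $\rho_e=1$ in the equations $\zeta_e=\rho_eg_e(\zeta,u)$. The result is a formal solution of $z=g(z,u)$ that vanishes at $u=0$. By uniqueness it is the Taylor series of $z(u)$, and Eq. (9) becomes Eq. (6). ∎

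### C. Derivation of T3

For each signal $e$, introduce generators $\eta_e$ and $\xi_e$. All of these anticommute with one another and commute with the $z_e$. Impose $z_e^{2k+1}=0$. The algebra generated by $j$ signals has dimension $(8k+4)^j$.

The element $\omega_e=z_e^{2k}\eta_e\xi_e$ commutes with everything. For a set of signals $\mathcal E$, let $\operatorname{top}_{\mathcal E}$ extract the coefficient of $\prod_{e\in\mathcal E}\omega_e$. The result lies in the algebra of the other signals. Extraction over a set can be done one signal at a time, and

$$\operatorname{top}_{\mathcal E}(PQ)=\operatorname{top}_{\mathcal E}(P)\,Q\quad\text{if } Q \text{ involves no signal of }\mathcal E. \tag{10}$$

Define the mutually commuting elements

$$h_e=\Big(\sum_{j=0}^{2k}g_e^{\,j}z_e^{2k-j}\Big)\,\eta_e\Big(\xi_e-\sum_{e'}\frac{\partial g_e}{\partial z_{e'}}\xi_{e'}\Big). \tag{11}$$

For any matrix $B$ with commuting entries, anticommutativity gives

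$$\prod_e\Big(\eta_e\sum_{e'}B_{ee'}\xi_{e'}\Big)=\det(B)\prod_e\eta_e\xi_e.$$

Hence the sum in Eq. (6) equals $\operatorname{top}_{\rm all}(z_*\prod_eh_e)$.

Choose $z_*$ to be a copy of $x_*$. Let $H_t$ be the product of the $h_e$ in block $t$, multiplied by $z_*$ if that signal belongs to the block. Truncate its coefficients at degree $k$ in $u_t$. Then Eq. (7) holds with $\Phi=\operatorname{top}_{\rm all}\prod_tH_t$.

By T1, block $t$ occurs only in the factors of $t$ and its neighbors. Using Eq. (10), $\Phi$ is evaluated from the leaves to the root by

$$m_t=\operatorname{top}_{\text{blocks of the children of }t}\Big(H_t\prod_{c\text{ child of }t}m_c\Big), \tag{12}$$

followed by extraction of the root block.

The message $m_t$ involves only the blocks of $t$ and its parent. Each step involves at most four blocks, so it takes place in an algebra of dimension at most $(8k+4)^{8W}$. Forming $H_t$ requires $O(kW)$ products in this algebra, with coefficients that are truncated polynomials in at most $W$ inputs. Each node therefore costs $(k+1)^{O(W)}$ operations. ∎

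### D. Proof of Theorem 4

**Algorithm 1.**

1. Run the elimination (8) and form $g$.
2. Form every $H_t(u_t)$ using Eq. (11).
3. Replace $H_t$ by $\mathcal L_t[H_t(\varepsilon u_t)]$, with entries in $\mathbb R[\varepsilon]/(\varepsilon^{k+1})$.
4. Run the pass (12) and return the coefficients of $\varepsilon,\dots,\varepsilon^k$.

The function $\Phi$ is multilinear, and different nodes have disjoint inputs. By T3, the coefficient of $\varepsilon^j$ is $\mathcal L(x_*^{(j)})$, and the operation count is as claimed.

For rational data, perform Step 1 by ordinary Gaussian elimination, without rescaling the rows that are passed up. Their entries are quotients of minors of $A$, so they have polynomial bit length. The same then holds for the local row operations. After its denominators are cleared, each array in Step 3 has entries of bit length $L^{O(1)}(k+1)^{O(W)}$. Every message entry is a signed sum of products that take one entry from each node of a subtree. Bit lengths therefore add over the nodes, which gives the stated bound. ∎

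## IV. Arbitrary-Order Derivatives of KKT and Impact Dynamics

### A. KKT Dynamics

Take as unknowns the twelve variable entries of each $T_i$, together with $v_i$, $a_i$, $\ddot q_i$, the joint forces $f_i$ and the multipliers $\lambda_\ell$. Let $T_{J_i}$ be the transform across joint $i$, and let $a_g$ be the gravitational acceleration. The ground has zero velocity and acceleration. Eq. (2) is equivalent to the following equations [3].

For each joint:

$$\begin{aligned}T_i&=T_{\pi(i)}T_{J_i}(q_i),& v_i&=v_{\pi(i)}+S_i\dot q_i,\\ a_i&=a_{\pi(i)}+S_i\ddot q_i+v_i\times S_i\dot q_i,& S_i^\top f_i&=\tau_i.\end{aligned} \tag{13}$$

For each constraint:

$$\sum_{i\in\ell}\big(C_{\ell i}^\top a_i+\dot C_{\ell i}^\top v_i\big)=0. \tag{14}$$

For each body:

$$I_i(a_i-a_g)+v_i\times^*I_iv_i=f_i-\sum_{\pi(j)=i}f_j+\sum_{\ell\ni i}C_{\ell i}\lambda_\ell. \tag{15}$$

Here $S_i$ and $I_i$ are polynomials in $T_i$, and $\dot C_{\ell i}$ is a polynomial in the poses and velocities of the bodies in $\ell$. The unknowns $T,v,a,f$ can be eliminated by explicit recursions, which leaves Eq. (2). The Jacobian with respect to the unknowns is therefore nonsingular.

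These equations are now arranged as a tree system. By duplicating nodes, make the given decomposition binary. Give each joint and each constraint a node of its own, whose bag contains the moving bodies involved. There are still $O(N)$ nodes, because there are at most $6N$ independent constraints.

Each node holds $T_i,v_i,a_i$ for the bodies in its bag. A joint's node also holds $\ddot q_i$, $f_i$, its inputs and Eq. (13). A constraint's node also holds $\lambda_\ell$ and Eq. (14).

Eq. (15) can have many terms, so it is split into partial sums. For each body $i$ in bag $t$, introduce a force $\sigma_{i,t}$. Define it as the sum of the $\sigma_{i,c}$ over children whose bags contain $i$, plus the force on body $i$ from the joint or constraint at $t$. This new unknown belongs to the bags of $t$ and its parent. At the highest node containing $i$, equate $\sigma_{i,t}$ to the left side of Eq. (15). These explicit definitions preserve nonsingularity, and the width is $W=O(w)$.

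The nominal poses and velocities follow from one pass along the spanning tree. The other nominal values solve a linear system, and the elimination (8) finds them with $O(Nw^3)$ operations. Shift all variables by their nominal values. Apart from the joint exponentials, the equations are polynomials of bounded degree, so their Taylor coefficients are available within the required cost. Theorem 4 gives the first statement of Theorem 1.

For rational data, the nominal values and the Taylor coefficients are rational and have polynomial bit length. This gives the bit bound.

### B. Impact Dynamics

Keep the pose recursion, and use the velocity recursion twice to define $v_i^-$ and $v_i^+$. Eq. (3) is then equivalent to

$$S_i^\top\hat f_i=0,\qquad\sum_{i\in\ell}C_{\ell i}^\top v_i^+=0,$$

$$I_i(v_i^+-v_i^-)=\hat f_i-\sum_{\pi(j)=i}\hat f_j+\sum_{\ell\ni i}C_{\ell i}\hat\lambda_\ell.$$

These equations involve the same groups of bodies as Eqs. (13)–(15), and they reduce to the same matrix $K$. The preceding construction applies, which completes the proof of Theorem 1. ∎

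### C. Other Forms of the Dynamics

*1) Lie derivatives.* For multi-DoF joints, Refs. [1], [2] use ordered Lie derivatives. Those belonging to different joints commute, and an ordered product at one joint is a functional $\mathcal L_t$. Theorem 1 therefore covers this convention.

*2) Independent coordinates.* Suppose the constraints come from polynomial position equations of bounded degree, and the nominal state satisfies them. Choose dependent coordinates whose columns form a nonsingular square block of $J$. Treat these coordinates and their rates as unknowns, and add the position and velocity constraints. The width remains $O(w)$, so the bound holds for derivatives with respect to the independent coordinates.

*3) Several time steps.* Suppose an explicit integrator evaluates Eq. (2) $H$ times, with $K$ nonsingular each time. Suppose it otherwise updates each joint separately, by analytic formulas with known Taylor coefficients. Placing all $H$ copies of the equations on the same tree gives $N(k+1)^{O(wH)}$ operations per derivative.

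### D. Norms and Mean Values

Eq. (7) represents every derivative through order $k$ at once. Some sums over all of them are therefore as cheap as a single entry.

**Corollary 2.** *Let $y(u)$ be an output in Theorem 1, as a function of the deviation $u$ from the nominal input.*

1. *The squared Frobenius norm of its order-$k$ derivative tensor is computable with $N(k+1)^{O(w)}$ operations.*
2. *Suppose the deviations of different joints are independent and have known moments. Suppose also that, for each $u$ in their support, $\varepsilon\mapsto y(\varepsilon u)$ is holomorphic on $|\varepsilon|\le2$ and bounded there by $B$. For $0<\delta<B$, the mean of $y$ is computable deterministically to within $\delta$ with $N(2+\log(B/\delta))^{O(w)}$ operations.*

*Proof.* Write $y=\sum_\alpha c_\alpha u^\alpha$. For part 1, place two copies of the system on the same tree and add an unknown equal to $y(u)y(u')$. Define $\mathcal L_t(u_t^\alpha u_t'^{\,\gamma})$ to be $\alpha!$ if $\alpha=\gamma$, and zero otherwise. At degree $2k$, Theorem 4 returns $\sum_{|\alpha|=k}\alpha!\,c_\alpha^2$. Multiplying by $k!$ gives the squared norm.

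For part 2, let $\mathcal L_t$ be expectation. By Cauchy's estimate, truncation at degree $k$ has error at most $B2^{-k}$. Take $k=\lceil\log_2(B/\delta)\rceil$. ∎

## V. Compact Representation for Open Trees

The constant in the exponent of Theorem 1 is large. For open trees, the amount of derivative information that crosses a joint has a much smaller explicit bound.

**Proposition 1.** *Consider a tree without constraints and a revolute or prismatic joint $i$. Let $u'$ be the inputs of joint $i$ and its descendants, and let $u''$ be the other inputs. Every component of FD agrees through order $k$ with a sum of $O(k^9)$ products $\phi(u')\psi(u'')$. For planar trees, $O(k^3)$ products suffice.*

*Proof.* Work in the frame of body $\pi(i)$, and represent gravity by a base acceleration. Let $v$ and $a$ be the velocity and acceleration of that body. The force transmitted to the subtree is

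$$f=I^a(u')\,a+p(u',v),$$

where $p$ has degree at most two in $v$ [3, Ch. 7]. The symmetric matrix $I^a$ annihilates the joint axis, which is constant in this frame. Hence $I^a(u')-I^a(0)=ZX(u')Z^\top$, where $Z$ is a constant $6\times5$ matrix and $X(0)=0$.

Put $\tilde f=f-I^a(0)a$. The rest of the tree responds by $v=v(u'')$ and $a=a_0(u'')-\Omega(u'')\tilde f$. Therefore

$$(\mathbf 1+\Omega ZXZ^\top)\,a=a_0-\Omega p.$$

Let $Y=Z^\top\Omega Z$. The determinant of this system is $\det(\mathbf 1+YX)$.

A joint acceleration inside the subtree is affine in $a$ and at most quadratic in $v$, with coefficients depending on $u'$. One outside is affine in $\tilde f$, with coefficients depending on $u''$. By Cramer's rule, each is a sum of a bounded number of products $\phi(u')\psi(u'')$, divided by the determinant.

MacMahon's master theorem, the linear case of P1, gives

$$\frac1{\det(\mathbf 1+YX)}=\sum_{j\ge0}(-1)^j\operatorname{tr}\big(\operatorname{Sym}^jY\,\operatorname{Sym}^jX\big),$$

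where $\operatorname{Sym}^j$ is the induced map on the $j$th symmetric power. Terms with $j>k$ vanish through order $k$. The others contain $\sum_{j\le k}\binom{j+4}{4}^2=O(k^9)$ products. In the plane, $X$ is $2\times2$, and the count is $\sum_{j\le k}(j+1)^2=O(k^3)$. ∎

## VI. Lower Bounds for Closed-Loop Mechanisms

### A. A Linkage with a Prescribed Mass Matrix

All linkages in this section are planar, at rest and free of gravity. As in Eq. (2), collisions between links are not modeled.

Take two families of cranks, each pivoted to the ground at the origin. *Row cranks* have their tips at $(0,-1)$, and *column cranks* have their tips at $(1,0)$.

To couple row crank $a$ to column crank $b$, hinge a unit-length link at each tip and pin the free ends together at $P=(1,-1)$. This forms a parallelogram. The velocity of $P$ is $(\dot\varphi_a,\dot\varphi_b)$, where $\varphi$ denotes crank angle. Give each link unit mass and unit rotational inertia, with its center of mass at the crank tip. The two links then add $\dot\varphi_a^2+\dot\varphi_b^2$ to the kinetic energy. Each pin constrains its own pair of perpendicular links, so $J$ has full row rank.

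Hinge an unactuated pendulum to one of the two links at $P$. Let it have mass $m$, center-of-mass offset $r$, and centroidal inertia $m|r|^2$. If $P$ has velocity $\dot P$, minimizing the pendulum's kinetic energy over its own angular velocity gives

$$\tfrac12\dot P^\top\Big[\tfrac m2\big(\mathbf 1+\hat r\hat r^\top\big)\Big]\dot P,\qquad\hat r=r/|r|. \tag{16}$$

Two kinds of pendulum are used.

1. A *variable coupling* has $m=2$ and $r=(\cos\theta,\sin\theta)$, with nominal angle $\theta=0$. The bracket in Eq. (16) is $\begin{bmatrix}2&\theta\\\theta&1\end{bmatrix}+O(\theta^2)$.
2. A *fixed coupling* of rational weight $\gamma\ne0$ has $m=4|\gamma|$ and $r=(1,\operatorname{sign}\gamma)$. Its angle is not differentiated, and its off-diagonal entry is $\gamma$.

At rest, Eq. (2) minimizes $\frac12\ddot q^\top M\ddot q-\tau^\top\ddot q$ subject to $J\ddot q=0$. If torques act only on the cranks, their accelerations are $\bar M^{-1}\tau$, where $\bar M$ collects the crank inertias and the contributions above.

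For any integer $\mu$ above a threshold of polynomial bit length, positive rational crank inertias can be chosen to make every nominal diagonal entry of $\bar M$ equal to $\mu$. Up to terms containing some $\theta_j^2$,

$$\bar M=\begin{bmatrix}\mu\mathbf 1&B(\theta)\\B(\theta)^\top&\mu\mathbf 1\end{bmatrix},\qquad B(\theta)=B_0+\sum_{j=1}^k\theta_je_{a_j}e_{b_j}^\top. \tag{17}$$

Here $B_0$ is any prescribed rational matrix, and $e_a$ is a coordinate vector. The omitted terms do not affect the coefficient of $\theta_1\cdots\theta_k$. With a unit torque on crank $s$,

$$\frac{\partial^k\ddot\varphi_t}{\partial\theta_1\cdots\partial\theta_k}=[\theta_1\cdots\theta_k]\,(\bar M^{-1})_{ts}. \tag{18}$$

The angles $\theta_j$ enter no constraint, so this derivative is taken along feasible configurations.

### B. Planar Connectivity Graphs

Take a connected planar 4-regular graph. Cut one edge, and terminate its two halves at new vertices $s$ and $t$. Euler tours of the original graph, counted up to rotation and reversal, correspond to Euler trails from $s$ to $t$. Subdivide every edge to make the graph bipartite, and let $k$ be the resulting number of edges.

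Use one crank per vertex and one variable coupling per edge, with $B_0=0$. Expanding $\bar M^{-1}$ in a geometric series shows that Eq. (18) equals

$$(-1)^k\mu^{-k-1}\times\#\{\text{Euler trails from } s \text{ to } t\}.$$

The connectivity graph is obtained by subdividing edges and attaching leaves, so it is planar. P2 proves part 1 of Theorem 2. Together with Theorem 1 and P4, this also proves Corollary 1. ∎

### C. Unrestricted Connectivity Graphs

Consider a directed graph with rational arc weights and $k$ *marked* vertices. Suppose every directed cycle contains a marked vertex, and let $s,t$ be unmarked. The weight of a walk is the product of its arc weights. Let $\mathcal Z$ be the total weight of the walks from $s$ to $t$ that visit every marked vertex exactly once.

**Lemma 1.** *The number $\mathcal Z$ is computable in polynomial time from polynomially many derivatives of the form (18), each of order $k$. If the underlying undirected graph has treewidth $\omega$, the linkages have treewidth at most $4\omega+4$.*

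*Proof.* Split marked vertex $j$ into an entrance and an exit, joined by an arc of weight $-\theta_j$. Let $m$ be the resulting number of vertices, and let $B(\theta)$ be the identity minus the weighted adjacency matrix. The fixed arcs form an acyclic graph, so $B_0$ is invertible, and

$$[\theta_1\cdots\theta_k]\,(B^{-1})_{st}=(-1)^k\mathcal Z.$$

Build the linkage (17) for this matrix. Let $c(\mu)$ be the coefficient of $\theta_1\cdots\theta_k$ in entry $(s,t)$ of the lower-left block of $\bar M^{-1}$. Write $\bar M_0(\mu)$ for the matrix (17) at $\theta=0$. By the geometric series, $c(\mu)$ is a signed sum of products of $k+1$ entries of $\bar M_0(\mu)^{-1}$. Therefore

$$c(\mu)\det\bar M_0(\mu)^{k+1}$$

is a polynomial of degree at most $2m(k+1)$.

Evaluate it at $2m(k+1)+1$ large integers $\mu$, each of which gives a physical linkage, and interpolate. At $\mu=0$, the lower-left block of the inverse of the matrix (17) is $B^{-1}$. Hence $c(0)=(-1)^k\mathcal Z$.

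Each original vertex is replaced by at most four cranks. Each coupling can be given a new bag containing its two cranks, two links and pendulum. This proves the treewidth bound. ∎

Given a directed graph on $k$ vertices, mark all of them. Add a source with arcs to every vertex and a sink with arcs from every vertex, and use unit weights. Then $\mathcal Z$ counts Hamiltonian paths. Lemma 1 and P3 prove part 2 of Theorem 2. ∎

### D. Dependence on the Treewidth

Let $G$ be a simple graph on $\{1,\dots,\nu\}$, and let $2\le\kappa\le\nu$. By interpolation, find a rational polynomial $\chi(x,x')$, of degree less than $\nu$ in each variable, whose values on $\{1,\dots,\nu\}^2$ form the adjacency matrix of $G$. Put

$$U(x_1,\dots,x_\kappa)=\prod_{a<b}\chi(x_a,x_b).$$

Then

$$\sum_{p\in\{1,\dots,\nu\}^\kappa}U(p)=\kappa!\times\#\{\kappa\text{-cliques of }G\}. \tag{19}$$

The degree of $U$ in each variable is at most $D=\kappa\nu$. This sum is converted to a walk sum in four steps.

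*1) A graph for the polynomial.* Let $h(x)=\sum_{j=0}^Dh_jx^j$, with coefficients to be chosen. Build one block for each factor of $U\prod_ah(x_a)$, and connect the blocks in series, starting at $s$.

A block consists of parallel directed paths, one for every monomial allowed by the degree bounds, even if its coefficient is zero. A path has one arc weighted by that coefficient, followed by one unit-weight arc labeled $a$ for each occurrence of $x_a$ in the monomial.

The number $\Lambda$ of arcs with a given label is the same for all labels and does not depend on the $h_j$. It satisfies $\Lambda\ge D(D+1)/2\ge2D$.

*2) Hubs.* Continue from the last block along a directed path through $\kappa$ hubs, ending at $t$. Pair each arc labeled $a$ with its own loop at hub $a$. All these new arcs have unit weight.

Consider the walks that use exactly one member of each pair, exactly once. If the path through the blocks uses $\alpha$ arcs labeled $a$, the remaining loops at hub $a$ can be taken in $(\Lambda-\alpha)!$ orders. The total weight of these walks is therefore

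$$\sum_\alpha\big([x^\alpha]U\big)\prod_{a=1}^\kappa\Big(\sum_{j=0}^Dh_j\,(\Lambda-\alpha_a-j)!\Big). \tag{20}$$

*3) Choice of $h$.* Solve

$$\sum_{j=0}^Dh_j\,(\Lambda-\alpha-j)!=\sum_{p=1}^\nu p^\alpha,\qquad\alpha=0,\dots,D.$$

The coefficient matrix is the Gram matrix of $x^D,\dots,x,1$ for the measure $x^{\Lambda-2D}e^{-x}\,dx$ on $(0,\infty)$. It is positive definite, so a rational solution exists and is computable in polynomial time. With this choice, Eq. (20) equals Eq. (19).

*4) Enforcing the pairs.* A standard exclusive-or gadget from Hamiltonicity reductions is used. Replace an arc $y\to y'$ and its paired loop at hub $o$ by three marked vertices $1,2,3$, with unit-weight arcs

$$y\to1,\quad3\to y',\quad o\to3,\quad1\to o,\quad1\leftrightarrow2,\quad2\leftrightarrow3.$$

A walk that visits each marked vertex once must traverse these three consecutively. The order $1,2,3$ forces it to enter from $y$ and leave to $y'$. The order $3,2,1$ forces it to enter from $o$ and return to $o$. Thus $\mathcal Z$ equals Eq. (20).

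The unmarked vertices induce an acyclic graph, so Lemma 1 applies. The construction has bit length $\nu^{O(1)}$. Deleting the $\kappa$ hubs leaves the series-parallel graph of the blocks and the isolated vertex $t$. The treewidth is therefore at most $\kappa+2$, and a decomposition of this width is explicit.

By Lemma 1, the $\kappa$-cliques of $G$ can be counted using $\nu^{O(1)}$ derivative instances with $L=\nu^{O(1)}$ and $w\le4\kappa+12$. An $f(w)L^{o(w)}$ algorithm would contradict P3. This proves part 3 of Theorem 2. ∎

## VII. Directional Derivatives of ID

The proof of Theorem 3 uses nested commutators, in the manner of Ben-Or and Cleve [23].

Let $A$ be a $k\times k$ matrix with 0–1 entries. After padding it with an identity block, $k$ is a power of two. Define $l_j(\varepsilon)=\sum_iA_{ji}\varepsilon_i$, so that

$$[\varepsilon_1\cdots\varepsilon_k]\;l_1\cdots l_k=\operatorname{perm}A.$$

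Let $\hat e_x,\hat e_y,\hat e_z$ be the generators of rotations about the coordinate axes. For any axis $a$, there is a product of $k^2$ coordinate-axis rotations, each through some angle $\pm l_j(\varepsilon)$, that equals

$$R(\varepsilon)=\mathbf 1+l_1\cdots l_k\,\hat e_a+O(|\varepsilon|^{k+1}). \tag{21}$$

For $k=1$, one rotation suffices. For larger $k$, use induction to construct products $P$ and $Q$ for the two halves of the list. Choose their axes so that the commutator of their generators is $\hat e_a$. The identity

$$PQP^{-1}Q^{-1}=\mathbf 1+(PQ-QP)P^{-1}Q^{-1}$$

then gives Eq. (21), with $4(k/2)^2=k^2$ rotations.

Take $a=z$. Build a serial arm with these rotations as its joints and with all axes through the origin. Precede them by one more joint about the $x$-axis, held at angle zero. Place every center of mass at the origin, except that the last body has unit mass centered at $e_x$. Let gravity have unit magnitude and point along $-e_z$.

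The joint angles have the form $q=\sum_i\varepsilon_id_i$, where the $d_i$ have entries in $\{0,\pm1\}$. At zero velocity and acceleration, the torque at the first joint is

$$\tau_1=e_z^\top(e_x\times Re_x)=e_y^\top Re_x=l_1\cdots l_k+O(|\varepsilon|^{k+1}).$$

Hence $D_q^k\tau_1[d_1,\dots,d_k]=\operatorname{perm}A$, and P5 proves Theorem 3. ∎

## VIII. Summary

For mechanisms with independent constraints, an order-$k$ partial derivative of FD, KKT dynamics or plastic impact dynamics costs $N(k+1)^{O(w)}$ arithmetic operations. Under ETH, the linear dependence of the exponent on treewidth is optimal. Among minor-closed classes of connectivity graphs, bounded treewidth gives polynomial time, and every other class gives a #P-hard problem.

These results concern exact arithmetic and growth with the order. The constants in Algorithm 1 are large, and its floating-point behavior has not been studied. The algorithms of [1], [2] remain the practical choice at second order.

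## References

[1] S. Singh, R. P. Russell, and P. M. Wensing, "Details of second-order partial derivatives of rigid-body inverse dynamics," arXiv:2203.00679, 2022.

[2] S. Singh, R. P. Russell, and P. M. Wensing, "On second-order derivatives of rigid-body dynamics: Theory and implementation," *IEEE Trans. Robot.*, 2024; arXiv:2302.06001.

[3] R. Featherstone, *Rigid Body Dynamics Algorithms*. Springer, 2008.

[4] J. N. Nganga and P. M. Wensing, "Accelerating second-order differential dynamic programming for rigid-body systems," *IEEE Robot. Autom. Lett.*, 2021; arXiv:2103.03293.

[5] H.-A. Cărămizaru, S. Wang, C. Mastalli, and M. Mistry, "Contracted derivatives for multibody dynamics: Analysis and optimization," arXiv:2612.03114, 2026.

[6] D. J. Volpi and P. M. Wensing, "Adapting rigid-body dynamics derivatives for constraint embedding closed-chain models," arXiv:2609.21024, 2026.

[7] S. Kumar and A. Müller, "Nth order analytical time derivatives of inverse dynamics in recursive and closed forms," arXiv:2103.05941, 2021.

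[8] A. Ali, C. Gabellieri, and A. Franchi, "Lie group formulation of recursive dynamics algorithms of higher order for floating-base robots," arXiv:2605.06498, 2026.

[9] J. J. de Jong, A. Müller, and J. L. Herder, "Higher-order derivatives of rigid body dynamics with application to the dynamic balance of spatial linkages," *Mech. Mach. Theory*, vol. 155, 2021.

[10] A. Griewank, J. Utke, and A. Walther, "Evaluating higher derivative tensors by forward propagation of univariate Taylor series," *Math. Comp.*, vol. 69, 2000.

[11] G. Lantoine, R. P. Russell, and T. Dargent, "Using multicomplex variables for automatic computation of high-order derivatives," *ACM Trans. Math. Softw.*, vol. 38, 2012.

[12] A. Srinivasan and E. Todorov, "Computing the Newton-step faster than Hessian accumulation," arXiv:2108.01219, 2021.

[13] A. I. Barvinok, "Two algorithmic results for the traveling salesman problem," *Math. Oper. Res.*, vol. 21, 1996.

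[14] P. Chebolu, M. Cryan, and R. Martin, "Exact counting of Euler tours for graphs of bounded treewidth," arXiv preprint, 2013.

[15] I. J. Good, "Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[16] I. M. Gessel, "A combinatorial proof of the multivariable Lagrange inversion formula," *J. Combin. Theory Ser. A*, vol. 45, 1987.

[17] A. D. Sokal, "A ridiculously simple and explicit implicit function theorem," *Sém. Lothar. Combin.*, vol. 61A, 2009.

[18] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth," *Inform. and Comput.*, vol. 243, 2015.

[19] Q. Ge and D. Štefankovič, "The complexity of counting Eulerian tours in 4-regular graphs," *Algorithmica*, vol. 63, 2012.

[20] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, *Parameterized Algorithms*. Springer, 2015.

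[21] N. Robertson and P. D. Seymour, "Graph minors. V. Excluding a planar graph," *J. Combin. Theory Ser. B*, vol. 41, 1986.

[22] L. G. Valiant, "The complexity of computing the permanent," *Theoret. Comput. Sci.*, vol. 8, 1979.

[23] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, vol. 21, 1992.
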